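\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\LS}{\mathrm{LS}}

\begin{document}

\title{Estimation of in vitro bactericidal potency\\
when bacteria may survive without dividing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bogdanov, Kevei, Szalai and Virok estimated the minimal inhibitory
concentration (MIC) of an antibiotic from qPCR data in a Galton--Watson model
with offspring mean $m(c)=2/(1+\alpha c^\beta)$. They required that no cell
survives without dividing, and that the initial population $x_0$ tends to
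infinity. We remove both requirements. We assume that $x_0$ and the number
$n\geq2$ of generations are known, that division has positive probability, and
that a control without growth is measured. With $N$ replicates we obtain
consistent, asymptotically normal estimators of $\alpha$, $\beta$ and the MIC
whenever $N/x_0^2\to\infty$. For Gaussian errors with a fixed variance
$\sigma^2>0$ this condition is necessary for consistent estimation. For bounded
$\sigma$ the minimax rate on compact parameter sets with nonempty interior is
$\min\{1,(1+x_0\sigma^2)/\sqrt N\}$. For Gaussian errors we also construct
asymptotically efficient estimators, both when all three offspring probabilities
are positive and in the original model, where no condition on $x_0$ is needed.
\end{abstract}

\section{Introduction}

The potency of an antibiotic is usually summarized by the minimal inhibitory
concentration (MIC), the lowest concentration at which a bacterial population
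stops growing. Quantitative PCR (qPCR) is a convenient way to measure growth,
but it counts genomes, so it does not tell living cells from dead ones.

Bogdanov et al.~\cite{BKSV} described such an experiment by a Galton--Watson
process. In each generation a cell dies, survives without dividing, or divides,
with probabilities $p_0,p_1,p_2$ depending on the concentration $c$. The
offspring mean is
\begin{equation}\label{eq:m-form}
m(c)=p_1(c)+2p_2(c)=\frac{2}{1+\alpha c^\beta},\qquad \alpha,\beta>0,
\end{equation}
and the MIC is the solution $\vartheta=\alpha^{-1/\beta}$ of $m(c)=1$. A culture
starts from $x_0$ cells, and after $n$ generations it contains $Z$ cells, dead
or alive. As in Yuan et al.~\cite{Yuan}, the observed cycle threshold is
\begin{equation}\label{eq:Ct}
\mathrm{Ct}=a-\log_2 Z+\varepsilon,
\end{equation}
with a constant $a$ and an independent $N(0,\sigma^2)$ error $\varepsilon$.
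There are $N$ cultures at each of $K\geq2$ concentrations. The main result of
\cite{BKSV}, Proposition 3 there, states that a least squares estimator of
$(\alpha,\beta)$ and $\vartheta$ is weakly consistent and asymptotically normal,
provided that $p_1\equiv0$, $a$ is known, and $x_0$ and $N$ tend to infinity.
Szalai and Kevei \cite{SzK} obtained an analogous result for colony counts, also
with $p_1\equiv0$.

The reason for assuming $p_1\equiv0$ is that $\E Z$ does not determine $m$, see
\cite[Section 3]{BKSV}. We show that the mean and the variance of $Z$ together
do, whenever $n\geq2$ and $p_2>0$. With the help of a control without growth,
this gives asymptotically normal estimators when the function $p_1(c)$, the
constant $a$ and the error distribution are all unknown. The initial population
may be fixed, even $x_0=1$, or it may grow, as long as $N/x_0^2\to\infty$. For
Gaussian errors we prove that this condition cannot be weakened, we find the
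minimax rate in $N$, $x_0$ and $\sigma$ simultaneously, and in the interior of
the parameter set we attain the optimal limiting covariance.

We also sharpen the result of \cite{BKSV} in its own setting. The limit law
given there is valid if $x_0\to\infty$ is taken first, but in a joint limit it
holds exactly when $N/x_0^2\to0$. We give an estimator that is
$\sqrt N$-consistent and efficient with no restriction on $x_0$.

Using fluctuations to separate births from deaths is not a new idea, see Huynh
et al.~\cite{Huynh} and Wu et al.~\cite{Wu}. In those papers living cells are
counted at several times, so the mean already reveals the growth rate. Here each
culture is observed once, together with its dead cells, and the growth rate
itself is hidden. It is also known that in Gaussian mixtures with a weak signal
the sample complexity is governed by the first moment that identifies the
parameter, see Wu and Yang \cite{WuYang}, Katsevich and Bandeira \cite{KB}, and
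Balanov et al.~\cite{BBE}. Our threshold is an instance of this principle. Our
mixing distribution changes with $x_0$, and we need bounds that remain valid
without noise, so we give direct proofs. They use Le Cam's two-point method, his
one-step estimator \cite[Section 5.7]{vdV}, and the Bernoulli part decomposition
of McDonald \cite{McD}.

Section \ref{sect:model} deals with identifiability, and Section
\ref{sect:m-est} with the estimation of the offspring mean. The main results are
Propositions \ref{prop:main}--\ref{prop:p1zero} in Section \ref{sect:proc}, and
Section \ref{sect:num} illustrates them numerically. All proofs are in the
Appendix.

\section{The theoretical model}\label{sect:model}

From now on we write $x$ for $x_0$. The number of generations $n\geq2$ is fixed,
and $J=2^n$. Let $Z_x$ be the total number of dead and living cells in
generation $n$. It is a sum of $x$ independent copies of $Z_1\in\{1,\ldots,J\}$,
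and $Z_0=0$. Put $\mu=\E Z_1$ and
\[
G_j(m)=1+m+\ldots+m^{j-1},\qquad G_0(m)=0.
\]
For $m>0$ and $\mu>1$ define
\begin{equation}\label{eq:v}
v(m,\mu)=\frac{2(\mu-1)}{\mu^2}\sum_{j=0}^{n-1}\frac{m^{n-1-j}}{G_n(m)}
\left(1+(\mu-1)\frac{G_j(m)}{G_n(m)}\right)^2+\frac1\mu-1.
\end{equation}

\begin{lemma}\label{lemma:mom}
Let $p_2>0$. Then $\mu=1+p_2G_n(m)$, so that
\begin{equation}\label{eq:param}
p_2=\frac{\mu-1}{G_n(m)},\qquad p_1=m-2p_2,\qquad p_0=1-m+p_2.
\end{equation}
Moreover, $\Var (Z_1)=\mu^2v(m,\mu)$.
\end{lemma}

Thus $(m,\mu)$ parametrizes the offspring distribution. The model $p_1=0$ is the
curve $\mu=\bar\mu(m)$, where
\[
\bar\mu(m)=1+\frac m2G_n(m),
\]
and all three probabilities are positive exactly when
$\max\{1,m^n\}<\mu<\bar\mu(m)$. Our estimators rest on the following
monotonicity.

\begin{lemma}\label{lemma:mono}
We have $\partial_mv(m,\mu)<0$ for all $m>0$ and $\mu>1$. Consequently,
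$(m,\mu)\mapsto(v(m,\mu),\mu)$ is a diffeomorphism of $(0,2)\times(1,\infty)$
onto an open set.
\end{lemma}

So the first two moments of $Z_1$ determine $(p_0,p_1,p_2)$. Neither assumption
can be dropped. If $p_2=0$ then $Z_1=1$, and if $n=1$ then the law of $Z_1$
depends only on $p_2$.

\section{Estimation of the offspring mean}\label{sect:m-est}

Fix concentrations $0<c_1<\ldots<c_K$, $K\geq2$, and let $m_k,\mu_k,v_k$ be the
values of $m,\mu,v$ at $c_k$. The index $k=0$ refers to a \emph{control}, in
which no division takes place, so that it contains $x$ cells. In
\cite[Section 6]{BKSV} cultures with a very high concentration are used in this
way to estimate $a$ and $\sigma$. If $a$ and the error distribution are known,
the controls can simply be simulated. Both $x$ and $n$ are assumed known. Adding
$\log_2x$ to \eqref{eq:Ct}, the observations are
\[
Y_{ik}=a-\log_2\frac{Z_x^{(i,k)}}{x}+\varepsilon_{ik},\qquad
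i=1,\ldots,N,\quad k=0,\ldots,K,
\]
where $Z_x^{(i,0)}=x$, all cultures and errors are independent, and the errors
are identically distributed.

In the limit theorems $N\to\infty$, the parameters are fixed, and
\[
x=x(N)\to x_*\in\Nb=\{1,2,\ldots\}\cup\{\infty\}.
\]
Any sequence $x(N)$ is covered by passing to subsequences. In formulas evaluated
at $x=\infty$ we read $1/x$ as $0$ and $Z_x/x$ as $\mu$. Where an estimator is
undefined, it is given an arbitrary fixed value.

On the scale $2^{-Y}$ the error becomes an independent factor, which cancels on
comparison with the control. Indeed, with $U_k=2^{-Y_{1k}}/\E2^{-Y_{1k}}$ and
$q_k=\E U_k^2$, for every $x$
\begin{equation}\label{eq:exact}
\frac{\E2^{-Y_{1k}}}{\E2^{-Y_{10}}}=\mu_k,\qquad
\frac{q_k}{q_0}=1+\frac{v_k}{x}.
\end{equation}
Accordingly, let
\[
\widetilde\mu_k=\frac{\sum_i2^{-Y_{ik}}}{\sum_i2^{-Y_{i0}}},\qquad
\widetilde q_k=\frac{N\sum_i4^{-Y_{ik}}}{(\sum_i2^{-Y_{ik}})^2},\qquad
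\widetilde v_k=x\left(\frac{\widetilde q_k}{\widetilde q_0}-1\right),
\]
and let $\widetilde m_k$ be the solution in $(0,2)$ of
$v(m,\widetilde\mu_k)=\widetilde v_k$. By Lemma \ref{lemma:mono} there is at
most one. To describe the limit, put $V_k=U_k^2/q_k-2U_k+1$, and let $\Gamma_x$
be the covariance matrix of $(W_1,\ldots,W_K)$, where
\[
W_k=\frac{1}{\partial_mv(m_k,\mu_k)}
\left[\Big(1+\frac{v_k}x\Big)(V_k-V_0)
-\frac{\mu_k\,\partial_\mu v(m_k,\mu_k)}{x}(U_k-U_0)\right].
\]

\begin{proposition}\label{prop:m-est}
Assume that $0<p_2(c_k)<1$ for all $k$, and that the errors, not necessarily
Gaussian, satisfy $\E16^{-\varepsilon}<\infty$. If $N/x^2\to\infty$, then
$\widetilde\mu_k-\mu_k=O_\p(N^{-1/2})$, and
\[
\frac{\sqrt N}{x}\,(\widetilde m_k-m_k)_{k=1,\ldots,K}\tod N(0,\Gamma_{x_*}).
\]
In particular, $\widetilde m_k$ is weakly consistent.
\end{proposition}

\section{The dependence of $m$ on the concentration}\label{sect:proc}

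Now assume \eqref{eq:m-form}, and introduce
\[
\gamma=\begin{pmatrix}\log\alpha\\ \beta\end{pmatrix},\quad
z_k=\begin{pmatrix}1\\ \log c_k\end{pmatrix},\quad
S=\sum_{k=1}^Kz_kz_k^\top,\quad r_k=\frac{m_k(2-m_k)}2.
\]
Then $\log(2/m_k-1)=z_k^\top\gamma$ and $\nabla_\gamma m_k=-r_kz_k$. Nothing is
assumed about the form of $p_1(c)$, so the parameter is
$\theta=(\gamma,\mu_1,\ldots,\mu_K)$. Let $\Theta$ be the set of those $\theta$
with $\beta>0$ for which \eqref{eq:param} gives $p_0,p_1\geq0$ and $p_2>0$ at
each $c_k$. It contains the model of \cite{BKSV}. In its interior $\Theta^\circ$
all the probabilities are positive. Define
\begin{equation}\label{eq:ls}
\widetilde\gamma=S^{-1}\sum_{k=1}^Kz_k\log\left(\frac2{\widetilde m_k}-1\right).
\end{equation}

Every estimator of $\gamma$ gives estimators of $\alpha$, $\beta$ and
$\vartheta$ by substitution. We state the limit laws for $\gamma$ only. By the
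delta method, a limit $N(0,\Sigma)$ for $\gamma$ gives centered normal limits at
the same rate for $(\alpha,\beta)$ and for $\vartheta$, with respective
covariance matrix and variance
\begin{equation}\label{eq:delta}
\mathrm{diag}(\alpha,1)\,\Sigma\,\mathrm{diag}(\alpha,1),\qquad
\frac{\vartheta^2}{\beta^2}\,(1,\log\vartheta)\,\Sigma\,(1,\log\vartheta)^\top.
\end{equation}

For Gaussian errors $\widetilde\gamma$ can be improved. The full parameter is
$\tau=(\theta,a,\sigma^2)$, and $\mathbf Y_i=(Y_{i0},\ldots,Y_{iK})$ has a
density $F_x(\cdot\,;\tau)$ which is a product of finite Gaussian mixtures. The
coordinates of $\tau$ are estimated at different rates, so let
$D_x=\mathrm{diag}(x,x,1,\ldots,1)$, and
\begin{equation}\label{eq:score}
\begin{gathered}
\delta_N=N^{-1/2}D_x,\qquad s_x=D_x\nabla_\tau\log F_x,\\
I_x(\tau)=\int s_xs_x^\top F_x\,dy,\qquad
\Delta_N(\tau)=\frac1{\sqrt N}\sum_{i=1}^Ns_x(\mathbf Y_i;\tau).
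\end{gathered}
\end{equation}
We shall see that $I_x$ has a limit $I_\infty$. Let $\widetilde\tau$ consist of
$\widetilde\gamma$, the $\widetilde\mu_k$, and the sample mean and variance of
the controls. Round it to a nearest point $\check\tau$ of the lattice
$\delta_N\mathbb Z^{\dim\tau}$, and put
\begin{equation}\label{eq:onestep}
\widehat\tau=\check\tau+\delta_NI_x(\check\tau)^{-1}\Delta_N(\check\tau).
\end{equation}
The first two coordinates of $\widehat\tau$ form the estimator $\widehat\gamma$.

Efficiency is meant in the local minimax sense. Let $\tau_h=\tau+\delta_Nh$, let
$\gamma_h$ be its $\gamma$-part, and let $t_N$ be the first diagonal entry of
$\delta_N$. An estimator with limit law $N(0,\Sigma)$ at rate $t_N$ is
\emph{efficient} if the inequality
\begin{equation}\label{eq:LAM}
\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{|h|\leq M}
\E_{\tau_h}\,\ell\left(\frac{T_N-\gamma_h}{t_N}\right)
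\geq\int\ell\,dN(0,\Sigma)
\end{equation}
holds for all estimators $T_N$, with equality for the given one. Here
$\ell\geq0$ is any bounded continuous loss with convex, symmetric sublevel sets.

\begin{proposition}\label{prop:main}
\textup{(i)} Let $\theta\in\Theta$, $\E16^{-\varepsilon}<\infty$, and
$N/x^2\to\infty$. Then $\widetilde\alpha,\widetilde\beta,\widetilde\vartheta$
are weakly consistent, and
\[
\frac{\sqrt N}x(\widetilde\gamma-\gamma)\tod N(0,R\,\Gamma_{x_*}R^\top),
\]
where $R$ is the $2\times K$ matrix with columns $-S^{-1}z_k/r_k$.

\smallskip\noindent
\textup{(ii)} Let $\theta\in\Theta^\circ$, let the errors be $N(0,\sigma^2)$
with $\sigma>0$, and let $N/x^2\to\infty$. Then $\widehat\gamma$ is efficient,
and
\[
\frac{\sqrt N}x(\widehat\gamma-\gamma)\tod N(0,\Sigma_{x_*}),
\]
where $\Sigma_x$ is the upper left $2\times2$ block of $I_x(\tau)^{-1}$. With
$d_k=-r_k\,\partial_mv(m_k,\mu_k)/(\log2)^2>0$,
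\begin{equation}\label{eq:Sigma}
\Sigma_\infty=2\sigma^4\left[\sum_{k=1}^Kd_k^2z_kz_k^\top
-\frac1{K+1}\Big(\sum_{k=1}^Kd_kz_k\Big)\Big(\sum_{k=1}^Kd_kz_k\Big)^\top
\right]^{-1}.
\end{equation}

\noindent
\textup{(iii)} Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, and suppose
that $N/x^2$ does not tend to infinity. Then no estimator of $\alpha$, of
$\beta$, or of $\vartheta$ is weakly consistent at every point of a nonempty
open subset of $\Theta^\circ$, even if $a$ and $\sigma$ are known.
\end{proposition}

The threshold has a finite sample counterpart, which also shows the effect of
the noise level.

\begin{proposition}\label{prop:minimax}
Let the errors be $N(0,\sigma^2)$, let $\Theta_0\subset\Theta$ be compact with
nonempty interior, and let $\bar\sigma>0$. There is a constant $C$, depending
only on $n$, the concentrations, $\Theta_0$ and $\bar\sigma$, such that for all
$N\geq1$, $x\geq1$, $a\in\R$ and $0\leq\sigma\leq\bar\sigma$, with
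$\rho=(1+x\sigma^2)/\sqrt N$,
\[
\begin{split}
\sup_{\theta\in\Theta_0}\E\min\{1,(\widetilde\vartheta-\vartheta)^2\}
&\leq C\min\{1,\rho^2\},\\
\inf_T\sup_{\theta\in\Theta_0}\E\min\{1,(T-\vartheta)^2\}
&\geq C^{-1}\min\{1,\rho^2\}.
\end{split}
\]
The infimum is over all estimators, including those that use $a$ and $\sigma$.
The same bounds hold for $\alpha$ and $\beta$.
\end{proposition}

Finally we return to the setting of \cite{BKSV}, where $a$ is known and no
controls are used. Let $\overline Y_k=N^{-1}\sum_iY_{ik}$. The estimator
$\gamma_\LS$ of \cite{BKSV} is \eqref{eq:ls} with $\widetilde m_k$ replaced by
$\bar\mu^{-1}(2^{a-\overline Y_k})$. In our notation its limiting covariance in
\cite[Proposition 3]{BKSV} is
\[
\Sigma_\LS=S^{-1}\Big(\sum_{k=1}^K\kappa_k^2z_kz_k^\top\Big)S^{-1},\qquad
\kappa_k=\frac{\sigma\,\bar\mu(m_k)\log2}{r_k\,\bar\mu'(m_k)}.
\]

When $p_1\equiv0$ is known, put $\Lambda_{x,j}(m)=\E(\log_2(Z_x/x))^j$ and
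\begin{equation}\label{eq:prelim}
m_k^*=\Lambda_{x,1}^{-1}(a-\overline Y_k),\qquad
\sigma_*^2=\frac1N\sum_{i=1}^N(Y_{i1}-a)^2-\Lambda_{x,2}(m_1^*).
\end{equation}
Inserting $m_k^*$ into \eqref{eq:ls} and appending $\sigma_*^2$ gives a
preliminary estimator of $\tau=(\gamma,\sigma^2)$. Let $\widehat\gamma^{\,0}$ be
the $\gamma$-part of the resulting estimator \eqref{eq:onestep}, where now $D_x$
is the identity matrix and $F_x$ is the density of $(Y_{i1},\ldots,Y_{iK})$.

\begin{proposition}\label{prop:p1zero}
Let $a$ be known, and let the errors be $N(0,\sigma^2)$ with $\sigma>0$ unknown.

\smallskip\noindent
\textup{(i)} In the model $p_1\equiv0$, for any $x\to x_*\in\Nb$, the estimator
$\widehat\gamma^{\,0}$ is efficient, and
\[
\sqrt N(\widehat\gamma^{\,0}-\gamma)\tod N(0,\Sigma^0_{x_*}),
\]
where $\Sigma_x^0$ is the upper left $2\times2$ block of $I_x(\tau)^{-1}$ for
this model. In the positive semidefinite order,
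\[
\Sigma^0_\infty=\Big(\sum_{k=1}^K\kappa_k^{-2}z_kz_k^\top\Big)^{-1}\leq\Sigma_\LS.
\]

\noindent
\textup{(ii)} The estimator $\gamma_\LS$ is weakly consistent at
$\theta\in\Theta$ if and only if $x_*=\infty$ and $p_1(c_k)=0$ for all $k$. In
this case $\sqrt N(\gamma_\LS-\gamma)\tod N(0,\Sigma_\LS)$ if and only if
$N/x^2\to0$.
\end{proposition}

\section{Numerical illustration}\label{sect:num}

We evaluate the formulas above at the values of \cite[Section 5]{BKSV}, namely
$\alpha=10$, $\beta=1$, $n=10$, $\sigma=0.2$, with $p_1\equiv0$ and
$x_*=\infty$. It was observed there that using more concentrations can increase
the variance. Table \ref{tab:var} shows that this is due to the estimator. An
additional concentration never increases $\Sigma_\infty^0$, and on the ten-point
dilution series the efficient variance for the MIC is about 26 times smaller
than that of least squares.

\begin{table}[ht]
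\centering
\begin{tabular}{l|c|c|c|c}
&\multicolumn{2}{c|}{$\beta$}&\multicolumn{2}{c}{$\vartheta$}\\
concentrations&$\gamma_\LS$&$\widehat\gamma^{\,0}$&$\gamma_\LS$&$\widehat\gamma^{\,0}$\\
\hline\hline
$(2^{-6},2^{-4},2^{-2})$&$0.00767$&$0.00592$&$0.00012$&$0.0000455$\\
$(2^{-9},2^{-8},\ldots,1)$&$0.0157$&$0.00195$&$0.00051$&$0.0000195$
\end{tabular}
\caption{Asymptotic variances from \eqref{eq:delta}. The columns for
$\gamma_\LS$ are taken from \cite[Table 1]{BKSV}.}
\label{tab:var}
\end{table}

To see the effect of $p_1$, let $(p_0,p_1,p_2)=(1/4,1/2,1/4)$ and $n=10$. Then
$m=1$, so the concentration equals the MIC, and $\mu=3.5$. Under the assumption
$p_1=0$ the same $\mu$ would be read as $m\approx0.87$. The two distributions
are told apart by $v$, which is about $1.34$ for the first and $2.42$ for the
second.

\section{Conclusion}

The MIC can be estimated from total genome counts without excluding survival
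without division, and without a large initial population. In this generality the
information on $m$ comes from the variation between replicates, which a large
initial population hides under the measurement error. By Proposition
\ref{prop:minimax} the rate $N^{-1/2}$ is available exactly when $x_0\sigma^2$
stays bounded.

In the experiment of \cite{BKSV} one has $x_0=10^4$ and $N=3$, which is far from
the regime $N\gg x_0^2$, so our lower bound supports making an assumption on
$p_1$ for such data. Our method for unknown $p_1$ calls for many small cultures.
It relies on an exactly known initial population, and on a common error
distribution for the cultures and the controls. We have not treated random
initial populations.

\section*{Appendix}

Below $C$ is a constant that may change from line to line and never depends on
$N$ or $x$, and $\varphi_\sigma$ is the $N(0,\sigma^2)$ density.

\begin{proof}[Proof of Lemma \ref{lemma:mom}]
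Let $\Phi_j$ be the generating function of the total number of cells after $j$
generations, starting from one cell. A dead cell is counted once, so
$\Phi_0(s)=s$ and $\Phi_{j+1}(s)=p_0s+p_1\Phi_j(s)+p_2\Phi_j(s)^2$. Hence
\[
\Phi_{j+1}'(1)-1=m(\Phi_j'(1)-1)+p_2,\qquad
\Phi_{j+1}''(1)=m\Phi_j''(1)+2p_2\Phi_j'(1)^2.
\]
It follows that $\Phi_j'(1)=1+p_2G_j(m)$, which gives \eqref{eq:param}, and that
\[
\Phi_n''(1)=2p_2\sum_{j=0}^{n-1}m^{n-1-j}(1+p_2G_j(m))^2.
\]
Substitute $p_2=(\mu-1)/G_n(m)$ and use $\Var(Z_1)=\Phi_n''(1)+\mu-\mu^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:mono}]
Fix $\mu>1$. The sum in \eqref{eq:v} is $\sum_j\lambda_jQ_j$, where
\[
\lambda_j=\frac{m^{n-1-j}}{G_n(m)},\qquad
Q_j=\left(1+(\mu-1)\frac{G_j(m)}{G_n(m)}\right)^2.
\]
The $\lambda_j$ are the probabilities of a random variable $\xi$ on
$\{0,\ldots,n-1\}$, which is nondegenerate since $n\geq2$. As $\lambda_j$ is
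proportional to $m^{-j}$, we have
$\partial_m\lambda_j=-\lambda_j(j-\E\xi)/m$. The sequence $Q_j$ is strictly
increasing in $j$, so
\[
\sum_jQ_j\,\partial_m\lambda_j=-\frac1m\mathbf{Cov}(\xi,Q_\xi)<0.
\]
Furthermore $Q_0=1$, and for $1\leq j\leq n-1$ the ratio
\[
\frac{G_n(m)}{G_j(m)}=1+\frac{1+m+\ldots+m^{n-1-j}}{m^{-1}+\ldots+m^{-j}}
\]
is increasing in $m$. Thus $\partial_mQ_j\leq0$ for all $j$, and
$\partial_mv<0$. The map in the statement is therefore injective with
nonvanishing Jacobian.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:m-est}]
The variable $U_k$ is the product of a copy of $U_0$ and an independent factor
$Z_x/(x\mu_k)\leq J$, which tends to 1 in probability if $x\to\infty$. Since
$\E U_0^4<\infty$, the vectors $(U_k,U_k^2)_{0\leq k\leq K}$ are uniformly
square integrable in $x$, and their covariance matrices converge as $x\to x_*$.
So Lindeberg's theorem applies to their averages over the $N$ replicates, which
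we denote by bars. Taylor expansion and \eqref{eq:exact} give
\[
\begin{split}
\widetilde\mu_k-\mu_k&=\mu_k(\overline U_k-\overline U_0)+O_\p(N^{-1}),\\
\frac{\widetilde v_k-v_k}x&=\Big(1+\frac{v_k}x\Big)(\overline V_k-\overline V_0)
+O_\p(N^{-1}).
\end{split}
\]
Both estimation errors are $O_\p(x/\sqrt N)=o_\p(1)$. By Lemma \ref{lemma:mono},
$\widetilde m_k$ exists with probability tending to one, and
\[
\widetilde m_k-m_k=
\frac{\widetilde v_k-v_k-\partial_\mu v(m_k,\mu_k)(\widetilde\mu_k-\mu_k)}
{\partial_mv(m_k,\mu_k)}+O_\p\Big(\frac{x^2}N\Big)
=x\overline W_k+O_\p\Big(\frac{x^2}N\Big).
\]
Multiplying by $\sqrt N/x$ proves the claim.
\end{proof}

The other proofs need three auxiliary lemmas. The first shows that, with $\mu$
fixed, differentiation in $m$ gains a factor $1/x$. Let $\pi_j=\p(Z_1=j)$. This
is a polynomial in $p_0,p_1,p_2$, so by \eqref{eq:param} it extends to a
rational function of $(m,\mu)$, smooth for $m>0$, $\mu>1$. The identities
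\begin{equation}\label{eq:pi}
\sum_j\pi_j=1,\qquad\sum_jj\pi_j=\mu,\qquad\sum_jj^2\pi_j=\mu^2(1+v)
\end{equation}
hold on an open set, hence identically. Derivatives at points with $p_1=0$ refer
to this extension. For $1\leq t\leq J$ put
\[
w_1(t)=\sum_{j>t}\partial_\mu\pi_j,\qquad
w_2(t)=\sum_{j>t}(j-t)\,\partial_m\pi_j.
\]

\begin{lemma}\label{lemma:der}
For $g\in C^2[1,J]$ and $x\geq1$,
\[
\begin{split}
\partial_\mu\E g(Z_x/x)&=\int_1^Jw_1(t)\,\E g'\Big(\frac{Z_{x-1}+t}x\Big)\,dt,\\
x\,\partial_m\E g(Z_x/x)&=\int_1^Jw_2(t)\,\E g''\Big(\frac{Z_{x-1}+t}x\Big)\,dt.
\end{split}
\]
As $x\to\infty$ these expressions converge to $g'(\mu)$ and
$\frac12\mu^2\,\partial_mv\,g''(\mu)$, respectively, uniformly on compact sets
of offspring distributions with $p_2>0$.
\end{lemma}

\begin{proof}
Write $\E g(Z_x/x)=\sum\pi_{j_1}\cdots\pi_{j_x}g((j_1+\ldots+j_x)/x)$. For
either partial derivative $\partial$ the product rule gives
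\[
\partial\,\E g(Z_x/x)=x\sum_j\partial\pi_j\,\E g\Big(\frac{Z_{x-1}+j}x\Big).
\]
Expand in $j$ around $j=1$ with integral remainder. By \eqref{eq:pi} the
constant term cancels in both cases, and for $\partial_m$ the linear term
cancels too. This proves the two formulas. Again by \eqref{eq:pi},
\[
\int_1^Jw_1=\sum_j(j-1)\partial_\mu\pi_j=1,\qquad
\int_1^Jw_2=\sum_j\frac{(j-1)^2}2\partial_m\pi_j=\frac{\mu^2\partial_mv}2.
\]
Finally, by Chebyshev's inequality $(Z_{x-1}+t)/x\to\mu$ in probability,
uniformly in $t$ and in the offspring distribution.
\end{proof}

Let $d_H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$ be the Hellinger distance. It
dominates the total variation distance, it does not increase under a Markov
kernel, and its square is subadditive over products.

\begin{lemma}\label{lemma:hell}
Fix $\bar\sigma>0$, $\mu$, and a compact interval of values of $m$ on which
$p_0,p_1,p_2>0$. Let $\mathcal L_m$ be the law of
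$a-\log_2(Z_x/x)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$. For $m,m'$
in the interval, $x\geq1$ and $0\leq\sigma\leq\bar\sigma$,
\[
d_H(\mathcal L_m,\mathcal L_{m'})\leq\frac{C|m-m'|}{1+x\sigma^2},
\]
with $C$ independent of $a$ and $\sigma$.
\end{lemma}

\begin{proof}
For a smooth family of positive densities $f$, the norm
$\|\partial_m\sqrt f\|_2$ is half the square root of the Fisher information
$\int(\partial_mf)^2/f$. So it is enough to bound Fisher informations.

\emph{Case $x\sigma^2\geq1$.} The density of $\mathcal L_m$ is
$f(y)=\E g_y(Z_x/x)$, where $g_y(u)=\varphi_\sigma(y-a+\log_2u)$. We have
\begin{equation}\label{eq:g}
g_y'(u)=\frac{\varphi_\sigma'}{u\log2},\qquad
g_y''(u)=\frac{\varphi_\sigma''-\varphi_\sigma'\log2}{(u\log2)^2},
\end{equation}
with the derivatives of $\varphi_\sigma$ taken at $y-a+\log_2u$. Realize $Z_x$
as $Z_{x-1}$ plus an independent copy of $Z_1$, and put
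$\zeta=y-a+\log_2(Z_x/x)$. If $u=(Z_{x-1}+t)/x$ with $1\leq t\leq J$, then
$y-a+\log_2u$ differs from $\zeta$ by at most $J/(x\log2)\leq C\sigma$, because
$x\sigma\geq1$. Therefore
$|g_y''(u)|\leq C\sigma^{-2}e^{C|\zeta|/\sigma}\varphi_\sigma(\zeta)$. Since
$f(y)=\E\varphi_\sigma(\zeta)$, Lemma \ref{lemma:der} and the Cauchy--Schwarz
inequality yield
\[
\frac{(\partial_mf(y))^2}{f(y)}\leq\frac C{x^2\sigma^4}\,
\E\left[e^{C|\zeta|/\sigma}\varphi_\sigma(\zeta)\right].
\]
Integration in $y$ bounds the information by $C/(x\sigma^2)^2$, as required.

\emph{Case $x\sigma^2<1$.} The observation is obtained from $Z_x$ by a Markov
kernel, so it suffices to show that the information in $Z_x$ is bounded in $x$.
Let $P_x$ be the mass function of $Z_x$, let $B_L$ be that of the
$\mathrm{Bin}(L,1/2)$ law, and let $\omega=(1,-2,1)$ on $\{0,1,2\}$. Any number
of divisions from $0$ to $J-1$ is possible, so $\pi_j\geq\pi_*$ for all $j$ and
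some $\pi_*>0$, uniformly on the interval.

By \eqref{eq:pi} the polynomial $\sum_j\partial_m\pi_js^j$ has a double zero at
$s=1$, so it equals $\sum_{j=1}^{J-2}b_js^j(1-s)^2$ with bounded coefficients
$b_j$. Thus
\[
\partial_mP_x=x\sum_{j=1}^{J-2}b_j\,(P_{x-1}*\omega)(\cdot-j),
\]
while $P_x\geq\pi_*(P_{x-1}*B_2)(\cdot-j)$ for each such $j$. With $0/0=0$ it
follows that
\begin{equation}\label{eq:inf}
\sum_l\frac{(\partial_mP_x(l))^2}{P_x(l)}\leq
Cx^2\sum_l\frac{(P_{x-1}*\omega)(l)^2}{(P_{x-1}*B_2)(l)}.
\end{equation}
The law of $Z_1$ is a mixture in which the uniform law on $\{1,2\}$ has weight
$2\pi_*$. Hence $P_{x-1}$ is a mixture of translates of $B_L$, where
$L\sim\mathrm{Bin}(x-1,2\pi_*)$. For fixed $L$ and $M=L+2$, a direct computation
with binomial coefficients gives
\[
(B_L*\omega)(l)=4B_M(l)\,\frac{(2l-M)^2-M}{M(M-1)}.
\]
Under $B_M$ the variable $(2l-M)^2$ has mean $M$ and variance $2M(M-1)$, so
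$\sum_l(B_L*\omega)(l)^2/B_M(l)=32/(M(M-1))$. The function $(u,w)\mapsto u^2/w$
is jointly convex. Therefore the sum on the right of \eqref{eq:inf} is at most
\[
\E\frac{32}{(L+1)(L+2)}\leq\frac{32}{x(x+1)(2\pi_*)^2},
\]
where we used
$\binom{x-1}l\frac1{(l+1)(l+2)}=\binom{x+1}{l+2}\frac1{x(x+1)}$. So
\eqref{eq:inf} is bounded in $x$.
\end{proof}

The last lemma is Le Cam's one-step argument, in a form that allows the model to
depend on $N$.

\begin{lemma}\label{lemma:LAN}
Let $F_x(y;\tau)$, $x\geq1$, be positive densities, continuously differentiable
in $\tau$ on an open set $\mathcal T$. Let $D_x$ be positive diagonal matrices
whose first two entries, those belonging to $\gamma$, are equal. With the
notation \eqref{eq:score}, assume that
\begin{itemize}
\item[\textup{(a)}] for each $y$, both $F_x(y;\tau)$ and $s_x(y;\tau)$ extend
continuously to $(x,\tau)\in\Nb\times\mathcal T$;
\item[\textup{(b)}] $F_x\leq Ce^{-|y|^2/C}$ and $|s_x|\leq Ce^{C|y|}$, uniformly
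in $x$ and locally uniformly in $\tau$;
\item[\textup{(c)}] $I_x(\tau)$ is positive definite for all $x\in\Nb$.
\end{itemize}
If $x\to x_*$, $\delta_N\to0$ and
$\delta_N^{-1}(\widetilde\tau-\tau)=O_\p(1)$, then the estimator
\eqref{eq:onestep} satisfies
$\delta_N^{-1}(\widehat\tau-\tau)\tod N(0,I_{x_*}(\tau)^{-1})$, and its
$\gamma$-part is efficient.
\end{lemma}

\begin{proof}
Write $I=I_{x_*}(\tau)$. By (a), (b) and dominated convergence,
$\int s_xF_x\,dy=0$, and $I_x(\tau)$ is continuous on $\Nb\times\mathcal T$.
Lyapunov's theorem gives $\Delta_N(\tau)\tod N(0,I)$. Uniformly for bounded $h$,
\[
\begin{split}
\E_\tau\Delta_N(\tau_h)
&=\sqrt N\int s_x(y;\tau_h)\big(F_x(y;\tau)-F_x(y;\tau_h)\big)\,dy\\
&=-\int_0^1\!\!\int s_x(y;\tau_h)\,s_x(y;\tau_{th})^\top h\,
F_x(y;\tau_{th})\,dy\,dt\ \to\ -Ih.
\end{split}
\]
The trace of the covariance matrix of $\Delta_N(\tau_h)-\Delta_N(\tau)$ is at
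most $\E_\tau|s_x(\mathbf Y_1;\tau_h)-s_x(\mathbf Y_1;\tau)|^2$, which tends to
zero with the same uniformity. Thus for every $M$
\begin{equation}\label{eq:lin}
\sup_{|h|\leq M}\E_\tau|\Delta_N(\tau_h)-\Delta_N(\tau)+Ih|^2\to0.
\end{equation}
The log-likelihood ratio of $\tau_h$ to $\tau$ is
$\int_0^1h^\top\Delta_N(\tau_{th})\,dt$. By \eqref{eq:lin}, along any sequence
$h_N\to h$ it equals
\begin{equation}\label{eq:LAN}
h^\top\Delta_N(\tau)-\tfrac12h^\top Ih+o_\p(1).
\end{equation}
The local asymptotic minimax theorem \cite[Theorem 3.11.5]{vdVW} states that an
expansion \eqref{eq:LAN}, with $\Delta_N(\tau)\tod N(0,I)$ and $I$ nonsingular,
implies \eqref{eq:LAM} for all estimators, $\Sigma$ being the corresponding
block of $I^{-1}$.

The variable $\check h=\delta_N^{-1}(\check\tau-\tau)$ is tight, and in each
ball it can take only a bounded number of deterministic values. Hence
\eqref{eq:lin} gives $\Delta_N(\check\tau)=\Delta_N(\tau)-I\check h+o_\p(1)$.
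Since $I_x(\check\tau)\to I$ in probability,
\[
\delta_N^{-1}(\widehat\tau-\tau)=I^{-1}\Delta_N(\tau)+o_\p(1).
\]
By \eqref{eq:LAN} and Le Cam's third lemma,
$\delta_N^{-1}(\widehat\tau-\tau_{h_N})\tod N(0,I^{-1})$ under $\tau_{h_N}$
whenever $h_N$ converges. This gives the limit law and equality in
\eqref{eq:LAM}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
(i) The derivative of $\log(2/m-1)$ at $m_k$ is $-1/r_k$, so the statement
follows from Proposition \ref{prop:m-est} by the delta method.

(ii) We apply Lemma \ref{lemma:LAN} with
$\mathcal T=\Theta^\circ\times\R\times(0,\infty)$. We have $\delta_N\to0$, and
$\delta_N^{-1}(\widetilde\tau-\tau)=O_\p(1)$ by (i) and Proposition
\ref{prop:m-est}. Each factor of $F_x$ has the form $\E g_y(Z_x/x)$, with $g_y$
as in \eqref{eq:g}. Locally uniformly in $(a,\sigma)$, for all $u,u'\in[1,J]$ we
have $g_y(u)\leq Ce^{-y^2/C}$ and
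\[
|g_y'(u)|+|g_y''(u)|+|\partial_ag_y(u)|+|\partial_{\sigma^2}g_y(u)|
\leq Ce^{C|y|}g_y(u').
\]
The parameter $\gamma$ enters only through the $m_k$. So Lemma \ref{lemma:der}
and the law of large numbers give (a) and (b).

We check (c), first for finite $x$. Suppose that $h^\top s_x=0$ almost
everywhere. Then the expectations of $Y_{10}$, $Y_{10}^2$, $2^{-Y_{1k}}$ and
$4^{-Y_{1k}}$, $0\leq k\leq K$, all have zero derivative in the direction
$D_xh$. By \eqref{eq:exact}, Lemma \ref{lemma:mono} and \eqref{eq:ls}, $\tau$ is
a smooth function of these expectations. The chain rule gives $D_xh=0$, so
$h=0$.

Under $F_\infty$ the variables $\varepsilon_k=y_k-a+\log_2\mu_k$,
$0\leq k\leq K$, with $\mu_0=1$, are independent $N(0,\sigma^2)$. Put
$H_k=(\varepsilon_k^2-\sigma^2)/(2\sigma^4)$. By Lemma \ref{lemma:der} and
\eqref{eq:g}, the components of $s_\infty$ belonging to $\gamma$, $\mu_k$, $a$
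and $\sigma^2$ are, in this order,
\[
\sum_{k=1}^Kd_kz_k\Big(H_k+\frac{\log2}{2\sigma^2}\varepsilon_k\Big),\qquad
-\frac{\varepsilon_k}{\sigma^2\mu_k\log2},\qquad
\sum_{k=0}^K\frac{\varepsilon_k}{\sigma^2},\qquad\sum_{k=0}^KH_k.
\]
The $\varepsilon_k$ and $H_k$ are pairwise orthogonal, and
$\E H_k^2=1/(2\sigma^4)$. The last $K+2$ components form a basis of the span of
$\varepsilon_0,\ldots,\varepsilon_K$ and $\sum_{k=0}^KH_k$. Subtracting from the
$\gamma$-component its projection on this span leaves
\[
\sum_{k=1}^Kd_kz_k\Big(H_k-\frac1{K+1}\sum_{l=0}^KH_l\Big).
\]
Its covariance matrix is the Schur complement of the nuisance block of
$I_\infty$, and it equals $1/(2\sigma^4)$ times the bracket in \eqref{eq:Sigma}.
By the Cauchy--Schwarz inequality the bracket is at least
$(K+1)^{-1}\sum_kd_k^2z_kz_k^\top$. This is positive definite, because $d_k>0$
by Lemma \ref{lemma:mono} and the $z_k$ span $\R^2$. This proves (c) and
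\eqref{eq:Sigma}.

(iii) Let $\chi$ be one of $\alpha,\beta,\vartheta$, and fix
$\theta\in\Theta^\circ$. The gradient of $\chi$ in $\gamma$ is nonzero. Let
$\theta_t$ be obtained by moving $\gamma$ a distance $t$ in its direction, with
all $\mu_k$ fixed. For some $t_0>0$ and all $t\in[0,t_0]$ we have
$\theta_t\in\Theta^\circ$ and $|\chi(\theta_t)-\chi(\theta)|\geq t/C$. The law
of the controls does not depend on $t$. By Lemma \ref{lemma:hell}, the total
variation distance between the laws of the whole sample under $\theta$ and
$\theta_t$ is at most $Ct/\rho$, where $\rho=(1+x\sigma^2)/\sqrt N$. Hence there
is $\eta\in(0,t_0]$, which may be taken arbitrarily small, such that this
distance is at most $1/2$ for $0<t\leq\eta\min\{1,\rho\}$. For these $t$ and any
estimator $T$,
\begin{equation}\label{eq:twopoint}
\max_{\theta'\in\{\theta,\theta_t\}}
\p_{\theta'}\Big(|T-\chi(\theta')|\geq\tfrac12|\chi(\theta_t)-\chi(\theta)|\Big)
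\geq\frac14,
\end{equation}
because the two events cover the sample space. If $N/x^2$ does not tend to
infinity, then $\rho$ is bounded away from zero along a subsequence. Along it
\eqref{eq:twopoint} holds for each fixed, sufficiently small $t>0$. So no
estimator is consistent at both $\theta$ and $\theta_t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
The derivation of \eqref{eq:twopoint} is uniform in $N$, $x$, $a$ and
$\sigma\in[0,\bar\sigma]$. Take $\theta$ in the interior of $\Theta_0$, $\eta$
so small that $\theta_t\in\Theta_0$ for $t\leq\eta$, and
$t=\eta\min\{1,\rho\}$. This gives the lower bound.

For the upper bound let $\nu^2=\sigma^2+1/x\leq C$, so that
$\rho=x\nu^2/\sqrt N\geq N^{-1/2}$. We have $\E(U_0-1)^4\leq C\sigma^4$ and
$\E(Z_x/(x\mu_k)-1)^4\leq C/x^2$. The product form of $U_k$ then gives
$\E(U_k-1)^4\leq C\nu^4$ for $0\leq k\leq K$. Let $A_k$ and $A_k'$ be the
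averages of $U_k-1$ and $(U_k-1)^2$ over the replicates. Then
\[
\E A_k^2\leq\frac{C\nu^2}N,\qquad\E A_k^4\leq\frac{C\nu^4}{N^2},\qquad
\E A_k'\leq C\nu^2,\qquad\Var(A_k')\leq\frac{C\nu^4}N,
\]
and
\[
q_k=1+\E A_k',\qquad
\widetilde q_k=1+\frac{A_k'-A_k^2}{(1+A_k)^2}\geq1.
\]
Outside an event of probability at most $C/N$ we have $|A_k|\leq1/2$ for all
$k$, and then
\[
\begin{split}
|\widetilde\mu_k-\mu_k|&\leq C(|A_k|+|A_0|),\\
|\widetilde q_k-q_k|&\leq C(|A_k'-\E A_k'|+A_k^2+\nu^2|A_k|),\\
|\widetilde v_k-v_k|&\leq Cx(|\widetilde q_k-q_k|+|\widetilde q_0-q_0|).
\end{split}
\]
Consequently the Euclidean distance $\mathcal E$ between
$(\widetilde v_k,\widetilde\mu_k)_k$ and $(v_k,\mu_k)_k$ satisfies
$\E\min\{1,\mathcal E^2\}\leq C\rho^2$, uniformly on $\Theta_0$. By Lemma
\ref{lemma:mono} and compactness there is $\eta'>0$ such that
$\mathcal E\leq\eta'$ implies $|\widetilde\chi-\chi|\leq C\mathcal E$, for all
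$\theta\in\Theta_0$ and $\chi\in\{\alpha,\beta,\vartheta\}$. Therefore
$\min\{1,(\widetilde\chi-\chi)^2\}\leq C\min\{1,\mathcal E^2\}$, and the upper
bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:p1zero}]
(i) We use Lemma \ref{lemma:LAN} again. Along the curve $\mu=\bar\mu(m)$ the
derivative is $\partial_m+\bar\mu'(m)\partial_\mu$, so (a) and (b) follow from
Lemma \ref{lemma:der} as before. The same lemma shows that $\Lambda_{x,2}'$ is
bounded on compact subsets of $(0,2)$, uniformly in $x$.

Next we show that $\Lambda_{x,1}'\geq1/(2J)$. Attach to each potential cell of
generations $0,\ldots,n-1$ an independent Bernoulli variable with mean $m/2$,
which decides whether it divides. Then $Z_x$ is nondecreasing in each variable.
The derivative $\Lambda_{x,1}'$ is half the sum, over all variables, of the
expected increase of $\log_2Z_x$ when that variable is switched from 0 to 1. For
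each of the $x$ initial cells the switch raises $Z_x$ by at least one, hence
$\log_2Z_x$ by at least $\log_2(1+1/(Jx))\geq1/(Jx)$. This proves the bound.

Now $a-\E Y_{1k}=\Lambda_{x,1}(m_k)$ and
$\E(Y_{11}-a)^2=\sigma^2+\Lambda_{x,2}(m_1)$. So $\tau$ is a smooth function of
these expectations, with derivative locally bounded uniformly in $x$. Their
empirical versions have errors $O_\p(N^{-1/2})$, so the preliminary estimator
built from \eqref{eq:prelim} is $\sqrt N$-consistent. Condition (c) for finite
$x$ follows by the chain rule argument used for Proposition \ref{prop:main}.

At $x=\infty$ the term with $\partial_m$ vanishes, and the components of
$s_\infty$ are $\sum_{k=1}^Kz_k\varepsilon_k/(\sigma\kappa_k)$ and
$\sum_{k=1}^KH_k$. They are orthogonal, which gives (c) and the formula for
$\Sigma_\infty^0$. The inequality $\Sigma^0_\infty\leq\Sigma_\LS$ is the
Gauss--Markov theorem for the regression on $z_k$ with error variances
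$\kappa_k^2$.

(ii) Let $\psi(t)=\log(2/\bar\mu^{-1}(2^t)-1)$, $0<t<n$. This function is
strictly decreasing, and $\gamma_\LS=S^{-1}\sum_kz_k\psi(a-\overline Y_k)$. In
probability $a-\overline Y_k$ converges to $\E\log_2(Z_{x_*}/x_*)>0$, and
\[
\E\log_2(Z_{x_*}/x_*)\leq\log_2\mu_k\leq\log_2\bar\mu(m_k).
\]
Since $0<p_2<1$, the variable $Z_1$ is nondegenerate, so the first inequality is
strict exactly when $x_*<\infty$. The second is strict exactly when
$p_1(c_k)>0$. If any of these inequalities is strict, then the first coordinate
of $S\gamma_\LS$, which is $\sum_k\psi(a-\overline Y_k)$, has a limit larger
than the first coordinate $\sum_kz_k^\top\gamma$ of $S\gamma$. Otherwise
$\gamma_\LS\to\gamma$ in probability.

In the latter case a Taylor expansion of the logarithm on $[1,J]$ gives
\[
\E\log_2\frac{Z_x}x=\log_2\mu_k-\frac{v_k}{2x\log2}+O(x^{-3/2}),\qquad
\Var\Big(\log_2\frac{Z_x}x\Big)=O(x^{-1}).
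\]
As $\psi'(\log_2\mu_k)=-\kappa_k/\sigma$, we obtain
\[
\gamma_\LS-\gamma=S^{-1}\sum_{k=1}^K\frac{\kappa_k}\sigma
\overline\varepsilon_k\,z_k+\frac{\mathbf b}x+o_\p(N^{-1/2}+x^{-1}),\qquad
\mathbf b=S^{-1}\sum_{k=1}^K\frac{\kappa_kv_k}{2\sigma\log2}\,z_k,
\]
where $\overline\varepsilon_k=N^{-1}\sum_i\varepsilon_{ik}$. The first term has
law $N(0,\Sigma_\LS/N)$. The first coordinate of $S\mathbf b$ is positive, so
$\mathbf b\neq0$. Hence the centered limit law holds if and only if
$\sqrt N/x\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBE}
A.~Balanov, T.~Bendory, and D.~Edidin.
The generalized method of moments is (almost) statistically efficient in low-SNR
Gaussian latent-variable models. arXiv:2605.30095, 2026.

\bibitem{BKSV}
A.~Bogdanov, P.~Kevei, M.~Szalai, and D.~Virok.
Stochastic modeling of in vitro bactericidal potency.
\emph{Bull. Math. Biol.}, 84, 2022. Numbering refers to arXiv:2104.11525 (April
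2021).

\bibitem{Huynh}
L.~Huynh, J.~G.~Scott, and P.~J.~Thomas.
Inferring density-dependent population dynamics mechanisms through rate
disambiguation for logistic birth-death processes.
\emph{J. Math. Biol.}, 86, 2023.

\bibitem{KB}
A.~Katsevich and A.~Bandeira.
Likelihood maximization and moment matching in low SNR Gaussian mixture models.
arXiv:2006.15202, 2020.

\bibitem{McD}
D.~R.~McDonald.
On local limit theorem for integer-valued random variables.
\emph{Theory Probab. Appl.}, 24, 1979.

\bibitem{SzK}
M.~Szalai and P.~Kevei.
Estimation of in vitro bactericidal potency based on colony counting method.
In \emph{22nd European Young Statisticians Meeting}, 2021.

\bibitem{vdV}
A.~W.~van der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem{vdVW}
A.~W.~van der Vaart and J.~A.~Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{Wu}
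C.~Wu, E.~B.~Gunnarsson, E.~M.~Myklebust, A.~K\"ohn-Luque, D.~S.~Tadele,
J.~M.~Enserink, A.~Frigessi, J.~Foo, and K.~Leder.
Using birth-death processes to infer tumor subpopulation structure from
live-cell imaging drug screening data. arXiv:2303.08245, 2023.

\bibitem{WuYang}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
arXiv:1807.07237, 2018.

\bibitem{Yuan}
J.~S.~Yuan, A.~Reed, F.~Chen, and C.~N.~Stewart.
Statistical analysis of real-time PCR data.
\emph{BMC Bioinformatics}, 7(85), 2006.

\end{thebibliography}

\end{document}
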